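# Separating graph auto-encoders from linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear encoder with separate weights for every node can reproduce every embedding of a convolutional graph auto-encoder. In experiments, linear encoders remain competitive even when they must use the same node features as the nonlinear model. Does the guarantee extend to this case? We show that it does not, and we determine where the linear model breaks down. Consider a random graph with $n$ nodes and average degree $\Delta$, with $g$ Gaussian features and embedding dimension $d$. Up to logarithmic factors, a linear encoder can reconstruct the graph if and only if $d$ exceeds $\Delta^2$ or $gd$ exceeds the number of *edges*. Below this threshold, every choice of weights has AUC $1/2+o(1)$ on the training graph, at every fixed depth. In contrast, a two-layer relu encoder with the same features and $d+1$ hidden units reaches AUC $1-o(1)$ once $d$ exceeds $\Delta$ and $gd$ exceeds the number of *nodes*.

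## 1 Introduction

Graph auto-encoders (Kipf and Welling, 2016) compute node embeddings with a graph convolutional network and score pairs of nodes by dot products. Removing the activation function from such networks often costs little in practice (Wu et al., 2019; Salha et al., 2020). Klepper and von Luxburg (2022) gave a theoretical reason: the solution space of the relu encoder lies inside that of the *featureless* linear encoder. They also remark that the comparison carries over to the linear encoder *with* features when the diffused features have rank larger than the embedding dimension. This extension would matter, since the featureless model has $nd$ weights and the models with features can have far fewer. Their experiments hint at a limit, however: the relu encoder suffers less than the linear one when the features are misaligned with the graph.

Other work leaves this question open. Chanpuriya et al. (2020) and Lee et al. (2024) study the dimension needed by unconstrained embeddings. Dot products of linearly diffused random features count walks in the graph, which Chung et al. (2024) use for link prediction. Wu et al. (2024) show that such similarities reveal the edges of sparse graphs in high dimension and can fail on dense block models. Usami et al. (2026) construct trees on which aggregation increases the width needed by a relu node classifier. To our knowledge, no earlier result gives the reconstruction threshold for linear encoders whose weights are fitted to both the graph and the features.

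**Contributions:** (1) We prove a lower bound for linear encoders of any fixed depth on random graphs with Gaussian features. It holds for all weights simultaneously. (2) We show that this bound is sharp up to logarithmic factors. (3) We construct relu encoders that reconstruct the graph far below the linear threshold, in a nearly optimal embedding dimension. The resulting gap, AUC $1/2$ against AUC $1$, occurs at average degree $n^a$ for every $0<a<1$.

## 2 Preliminaries

Let $A\in\{0,1\}^{n\times n}$ be a symmetric adjacency matrix with $a_{ii}=1$, let $D$ be its degree matrix, and put $\tilde A=D^{-1/2}AD^{-1/2}$. The feature matrix is $X\in\mathbb R^{n\times g}$. All limits are for $n\to\infty$, and "w.h.p." means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability. We write
$$x\ll y\quad\text{if}\quad x\log^3 n\le y .$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

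**Solution spaces.** For a fixed depth $L\ge1$, on which constants may depend, we compare
$$\mathcal Z^{L}_{\mathrm{lin},X}=\{\tilde A^LXW : W\in\mathbb R^{g\times d}\},$$
$$\mathcal Z_{\mathrm{relu},X}=\{\tilde A\,\mathrm{relu}(\tilde AXW^{(0)})W^{(1)} : W^{(0)}\in\mathbb R^{g\times h},\ W^{(1)}\in\mathbb R^{h\times d}\}.$$
The linear model of Klepper and von Luxburg has $L=1$. Deleting the activation from the relu encoder gives $L=2$.

**Reconstruction quality.** Let $\mathcal P$ be the set of pairs $i<j$, split into edges $E$ and non-edges $\bar E$. For $\mathcal Q\subseteq\mathcal P$ and a matrix $K$, let $\operatorname{av}_{\mathcal Q}K$ be the average of $K_{ij}$ over $\mathcal Q$, and let $\mathcal Q(K>b)$ be the fraction of pairs in $\mathcal Q$ with $K_{ij}>b$. Absolute values, scalar functions and scalar shifts act entrywise. Powers are matrix powers.

An embedding $Z$ has scores $F=ZZ^\top$. Its AUC is the probability that a random edge scores higher than a random non-edge, with ties counted as one half. Its class-weighted cross-entropy is
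$$l(Z)=\tfrac12\operatorname{av}_E\log(1+e^{-F})+\tfrac12\operatorname{av}_{\bar E}\log(1+e^{F}).$$

**Definition 1 (Blind and separating embeddings).** A set $\mathcal Z$ of embeddings is *blind* if
$$\sup_{Z\in\mathcal Z}\ \sup_{b\in\mathbb R}\big|E(ZZ^\top>b)-\bar E(ZZ^\top>b)\big|=o_P(1).$$
An embedding with scores $F$ *separates* at level $\theta=\theta_n>0$ if $\operatorname{av}_E(\theta-F)_++\operatorname{av}_{\bar E}|F|=o_P(\theta)$.

**Tools.** Besides the Bernstein inequality, we use the following published facts.

- **(T1)** The adjacency matrix $B$ of $G(n,p')$ with $np'\ge\log n$ satisfies $\|B-\mathbb EB\|=O(\sqrt{np'})$ w.h.p. (Lei and Rinaldo, 2015).
- **(T2)** If $np'\to\infty$ and $p'\le1/2$, the empirical eigenvalue distribution of $B/\sqrt{np'(1-p')}$ converges in probability to the semicircle law (Tran et al., 2013).
- **(T3)** Any $m\ge k$ polynomials of degree at most two in $k$ real variables have at most $(16em/k)^k$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Alon, 1995).
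- **(T4)** If a set has standard Gaussian measure at least $1/2$, the points at distance at least $t>0$ from it have measure at most $e^{-t^2/2}$. A standard Gaussian $a\times b$ matrix with $b\le a$ has norm at most $3\sqrt a$ with probability at least $1-e^{-a/2}$ (Ledoux, 2001; Davidson and Szarek, 2001).

For a standard Gaussian matrix $G$ and a symmetric matrix $M$, diagonalizing $M$ gives
$$\mathbb E\,x^\top GMG^\top y=\langle x,y\rangle\operatorname{Tr}M,\qquad \operatorname{Var}(x^\top GMG^\top y)\le2\|x\|^2\|y\|^2\|M\|_F^2. \tag{1}$$

## 3 Linear encoders need one weight per edge or a large dimension

We make three assumptions for the rest of the paper.

**Assumption 1.** Each pair is an edge independently with probability $p$, and $\Delta=np$ satisfies $1\ll\Delta\ll n$.

**Assumption 2.** The matrix $X$ is standard Gaussian and independent of $A$.

**Assumption 3.** The dimensions satisfy $d<h<g\ll n$.

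- Assumption 1 covers degrees from polylogarithmic to almost linear.
- Assumption 2 describes features that carry no information about the graph. The encoder still sees the graph through $\tilde A$, and its weights may depend on both $A$ and $X$.
- Assumption 3 is the ordering of dimensions used by Klepper and von Luxburg, with a logarithmic margin below $n$.

Let $v$ be the unit vector proportional to $D^{1/2}\mathbf 1$, so that $\tilde Av=v$. Define
$$\hat A=\sqrt\Delta\,\tilde A,\qquad N=\hat A-\sqrt\Delta\,vv^\top,\qquad S=\frac{A-\mathbb EA}{\sqrt\Delta},$$
$$\varepsilon=\sqrt{\frac{\log n}{\Delta}},\qquad \beta=\sqrt{\frac{\log n}{n}}+\frac{\log n}{\Delta}.$$
Assumption 1 gives $\varepsilon=o(1)$ and $\beta=o(\Delta^{-1/2})$.

Our bound comes from a parity effect. An even walk between adjacent nodes needs a self-loop or an odd cycle. Hence even powers of $S$ and $N$ are small on edges, while $N^3$ is much larger there. The scores of a linear encoder contain an even number of diffusions. Part (c) of the first lemma makes this precise. All lemmas are proved in Appendix A.

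**Lemma 2 (Powers of the diffusion matrix).**

(a) *W.h.p., all degrees are $(1+O(\varepsilon))\Delta$, both $\|S\|$ and $\|N\|$ are $O(1)$, and there is a symmetric $T$ with $\|T-S\|=O(\varepsilon)$ and $\operatorname{rank}(\hat A-T)=1$.*

(b) *W.h.p., $N_{ij}=a_{ij}\Delta^{-1/2}+O(\beta)$ and $(N^2)_{ii}=1+o(1)$ uniformly in $i,j$. For $i\ne j$, we have $(N^2)_{ij}=O(\beta)$, and $i,j$ have $O(\beta^2\Delta^2)$ common neighbours.*

(c) *For fixed $k\ge1$,*
$$\operatorname{av}_E|S^{2k}|=O_P(n^{-1/2}),\qquad \operatorname{av}_E|N^{2k}|=O_P(\beta),\qquad \operatorname{av}_E|N^3-2\Delta^{-1/2}|=o_P(\Delta^{-1/2}).$$

By part (a) and Cauchy–Schwarz, w.h.p. every matrix $K$ satisfies
$$\operatorname{av}_{\mathcal P}|K|+\operatorname{av}_{\bar E}|K|=O(\|K\|/\sqrt n),\qquad \operatorname{av}_E|K|=O(\|K\|_F/\sqrt{n\Delta}). \tag{2}$$

Parity alone does not control fitted weights. Counting parameters is not enough either, because the graph is the input of the encoder as well as its target. We combine the two ideas by withholding a small random set of edges. For this we need two standard devices from the theory of low-rank and low-norm matrices (Srebro et al., 2004; Srebro and Shraibman, 2005).

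**Lemma 3 (Sampling).** *Fix $\mathcal Q\subseteq\mathcal P$ and a family of matrices whose entries are polynomials of degree at most two in $k$ parameters. Let $\Omega$ contain each pair of $\mathcal Q$ independently with probability $\pi$. If $k\log n=o(\pi|\mathcal Q|)$, then $\Omega(K>b)-\mathcal Q(K>b)=o_P(1)$, uniformly over $b$ and all $K$ in the family.*

Call $\mathcal Q\subseteq\mathcal P$ *balanced* if every node lies in $O(|\mathcal Q|/n)$ of its pairs.

**Lemma 4 (Sketching).** *Let $\|K\|_*\le\kappa n$, let $r\ge1$ be an integer, and fix two balanced sets. There is a matrix $R$ of rank at most $r$ with $\operatorname{av}|K-R|=O(\kappa/\sqrt r)$ on both sets. If $K=UU^\top$, one can take $R=U\Psi\Psi^\top U^\top$, where $\Psi$ has $r$ columns.*

Small errors could still change the AUC if many scores were almost equal. The last lemma excludes this. Write $F(M)=\hat A^LXMX^\top\hat A^L$.

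**Lemma 5 (Scores are rarely tied).** *For every $\delta>0$ there is $\tau>0$ such that w.h.p. $\mathcal P(|F(M)-b|\le\tau)\le\delta$ for all $b$ and all symmetric $M$ with $\|M\|_F=1$.*

**Theorem 6 (Lower bound for linear encoders).** *If $d\ll\Delta^2$ and $gd\ll n\Delta$, then $\mathcal Z^L_{\mathrm{lin},X}$ is blind for every fixed $L$.*

*Proof.* The case $W=0$ is trivial. By scaling, it suffices to consider $F(M)$ for $M$ in
$$\mathcal M=\{WW^\top: W\in\mathbb R^{g\times d},\ \|WW^\top\|_F=1\}.$$
Each such $M$ has $\|M\|_*=\operatorname{Tr}M\le\sqrt d$. By (T4), w.h.p. $\|X\|\le3\sqrt n$.

Put $\eta=(\log n)^{-1/3}$, and let $\Omega$ contain each edge independently with probability $\eta$. Let $S_0$ be the centered adjacency matrix of $E\setminus\Omega$, divided by $\sqrt\Delta$. The graph $\Omega$ is distributed as $G(n,\eta p)$. Hence w.h.p. it is balanced, and (T1) gives $\|S-S_0\|=O(\sqrt\eta)$. We approximate $F(M)$ by $S_0^LXMX^\top S_0^L$ plus a matrix of low rank.

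*Step 1: Removing self-loops and normalization.* Since $\hat A^L-T^L$ has rank at most $L$, the matrix $F(M)-T^LXMX^\top T^L$ has rank at most $2L$. Moreover, $d\ll\Delta^2$ gives
$$\|T^LXMX^\top T^L-S^LXMX^\top S^L\|_*=O(\varepsilon n\sqrt d)=O(n\sqrt\Delta/\log n). \tag{3}$$

*Step 2: Removing $\Omega$ for fixed weights.* Define
$$K(X,M)=S^LXMX^\top S^L-S_0^LXMX^\top S_0^L .$$
Condition on $A$ and $\Omega$. By (1), the mean of this matrix is $(\operatorname{Tr}M)(S^{2L}-S_0^{2L})$. Each entry has variance $O(\eta)$, because $K(X,M)$ is a sum of two terms that each contain the factor $S^L-S_0^L$.

Both $|S^{2L}|$ and $|S_0^{2L}|$ have average $O_P(n^{-1/2})$ on $\mathcal P$ and on $\Omega$. On $\mathcal P$ this is (2). For $S^{2L}$ on $\Omega$, use Lemma 2(c) and the fact that $\Omega$ is a random sample of $E$. For $S_0^{2L}$ on $\Omega$, condition on $E\setminus\Omega$. Every remaining pair then lies in $\Omega$ independently with probability
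$$\pi=\frac{\eta p}{1-p+\eta p}\in[\eta p,\,2\eta p], \tag{4}$$
so the bound on $\mathcal P$ transfers to $\Omega$ by Markov's inequality.

Thus the expectation over $X$ of $\operatorname{av}|K(X,M)|$ is $O_P(\sqrt{d/n}+\sqrt\eta)=O_P(\sqrt\eta)$ on both sets, uniformly in $M$. Consequently, w.h.p. over $A$ and $\Omega$, each set
$$\mathcal G_M=\{X':\ \|X'\|\le3\sqrt n,\ \ \operatorname{av}_{\mathcal P}|K(X',M)|+\operatorname{av}_\Omega|K(X',M)|\le\eta^{1/4}\}$$
has Gaussian measure at least $1/2$.

*Step 3: Passing to all weights.* Discretizing $W$ gives a subset of $\mathcal M$ of size $\exp(O(gd\log n))$ that is a $1/n$-net in nuclear norm. Apply (T4) to $\mathcal G_{M'}$ for every $M'$ in this net, with $t^2=Cgd\log n$ and $C$ a large constant. By a union bound, w.h.p. every $M\in\mathcal M$ has a net point $M'$ and a matrix $X'\in\mathcal G_{M'}$ with $\|M-M'\|_*\le1/n$ and $\|X-X'\|_F\le t$. Then
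$$\|XMX^\top-X'M'X'^\top\|_*\le\frac{\|X\|^2}{n}+t\,\|M'\|_F\big(\|X\|+\|X'\|\big)\le9+6t\sqrt n .$$
Since $gd\ll n\Delta$, it follows that
$$\|K(X,M)-K(X',M')\|_*=O(n\sqrt\Delta/\log n). \tag{5}$$

Apply Lemma 4 to the sum of the two differences in (3) and (5), with $r=\lceil\Delta(\log n)^{-5/3}\rceil$. The average error on $\mathcal P$ and $\Omega$ is $O((\log n)^{-1/6})$. The term $K(X',M')$ contributes at most $\eta^{1/4}$. Therefore, w.h.p., every $M\in\mathcal M$ admits a matrix
$$F'=S_0^LXMX^\top S_0^L+UV^\top,\qquad U,V\in\mathbb R^{n\times(r+2L)}, \tag{6}$$
with $\operatorname{av}|F(M)-F'|=o(1)$ on both $\mathcal P$ and $\Omega$, uniformly in $M$.

*Step 4: Comparing edges with all pairs.* Given $X$ and $E\setminus\Omega$, the matrices (6) lie in a fixed quadratic family with $k=gd+2n(r+2L)$ parameters. We have
$$k\log n=O\big(n\Delta(\log n)^{-2/3}\big)=o(\eta n\Delta).$$
By (4), Lemma 3 applies with $\mathcal Q=\mathcal P\setminus(E\setminus\Omega)$, which contains a fraction $1-o(1)$ of all pairs. Hence $\Omega(F'>b)=\mathcal P(F'>b)+o_P(1)$ uniformly. Conditioning instead on $X$ and $A$, the same lemma with $\mathcal Q=E$ gives $\Omega(F(M)>b)=E(F(M)>b)+o_P(1)$ uniformly.

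Fix $\delta>0$ and take $\tau$ from Lemma 5. Up to uniform $o_P(1)$ terms,
$$E(F(M)>b)\le\Omega(F'>b-\tfrac\tau2)\le\mathcal P(F'>b-\tfrac\tau2)\le\mathcal P(F(M)>b-\tau)\le\mathcal P(F(M)>b)+\delta .$$
Shifting the threshold upwards gives the reverse inequality with $-\delta$. Since $\delta$ is arbitrary and $\bar E$ contains a fraction $1-o(1)$ of $\mathcal P$, the theorem follows. ∎

Each of the two conditions is needed. The proof is in Appendix A.

**Proposition 7 (The bound is sharp).** *If $d\gg\Delta^2$ or $gd\gg n\Delta$, then $\mathcal Z^1_{\mathrm{lin},X}$ contains a separating embedding.*

**Two ways to succeed.** In dimension above $\Delta^2$, the weak signal from the self-loops rises above the noise. With more weights than edges, the encoder can store a sketch of the graph in $W$. Theorem 6 says that no choice of weights, at any fixed depth, improves on these two strategies by more than logarithmic factors.

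## 4 The power of adding a nonlinearity

An encoder could avoid the parity effect by sending the same signal through one diffusion and through two. The cross terms in its scores would then contain $N^3$. The relu encoder has no connection that skips a layer, but it can imitate one for *sparse* signals. The reason is the interpolation method of Baum (1988), extended to relu units by Bubeck et al. (2020). We need a version without biases for the rows of $\tilde AX$.

**Lemma 8 (Four units realize a sparse vector).** *W.h.p. over $A$, the following holds for Lebesgue-almost every $X$. Each vector in $\mathbb R^n$ with fewer than $g$ nonzero entries is a linear combination of four vectors of the form $\mathrm{relu}(\tilde AXw)$.*

**Theorem 9 (Upper bound for relu encoders).** *If $d\gg\Delta$ and $gd\gg n$, then $\mathcal Z_{\mathrm{relu},X}$ contains a separating embedding.*

*Proof.* Put $k=\lfloor d/4\rfloor$ and $q=g/(8n\Delta)$. Let $\Xi\in\mathbb R^{n\times k}$ have independent entries, equal to $+1$ and $-1$ with probability $q/2$ each, and zero otherwise. Since $nq\ge(\log^3n)/8$, w.h.p. every column has at most $2nq$ nonzero entries. All degrees are at most $2\Delta$, so every column of
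$$H=(I+\hat A)\,\Xi$$
has at most $g/2$ nonzero entries. By Lemma 8, linear combinations of $4k\le h$ hidden units realize $H$.

Let $\rho$ be a unit vector whose span contains $\Xi^\top v$, and put $\Phi=N+N^2$. Since $v^\top\Xi(I-\rho\rho^\top)=0$, we have
$$Z:=\frac{\hat AH(I-\rho\rho^\top)}{\sqrt{kq}}=\frac{\Phi\,\Xi\,(I-\rho\rho^\top)}{\sqrt{kq}} .$$
After padding with zero columns, $Z$ belongs to $\mathcal Z_{\mathrm{relu},X}$. Its scores are $K-\zeta\zeta^\top$, where $K=\Phi\Xi\Xi^\top\Phi/(kq)$ and $\zeta=\Phi\Xi\rho/\sqrt{kq}$. We show that they separate at level $\theta=2\Delta^{-1/2}$.

The rank-one term is negligible. Indeed,
$$\mathbb E\|\Xi\|^4\le\mathbb E\|\Xi^\top\Xi\|_F^2\le k\big((nq)^2+nq\big)+k^2nq^2\le3k(nq)^2 .$$
On the balanced sets $E$ and $\bar E$, this gives $\operatorname{av}|\zeta\zeta^\top|=O(\|\zeta\|^2/n)=O_P(k^{-1/2})=o_P(\theta)$.

Next condition on $A$. By Lemma 2, $\|\Phi\|=O(1)$, $\Phi_{ii}=1+o(1)$, and $\Phi_{ij}=a_{ij}\Delta^{-1/2}+O(\beta)$ for $i\ne j$. For $i\ne j$ it follows that
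$$\sum_{u\notin\{i,j\}}\Phi_{iu}^2\Phi_{ju}^2=O(\beta^2). \tag{7}$$
Here each of the $O(\beta^2\Delta^2)$ common neighbours contributes $O(\Delta^{-2})$. In every other term one factor is $O(\beta^2)$, and the remaining factors sum to $O(1)$.

With $\Xi_i$ denoting row $i$ of $\Xi$, split $K_{ij}=K'_{ij}+K''_{ij}$, where
$$K'_{ij}=\frac{\Phi_{ij}\big(\Phi_{ii}\|\Xi_i\|^2+\Phi_{jj}\|\Xi_j\|^2\big)}{kq},$$
$$K''_{ij}=\frac1{kq}\sum_{c=1}^k\Big(\sum_{u\notin\{i,j\}}\Phi_{iu}\Phi_{ju}\Xi_{uc}^2+\sum_{u\ne w}\Phi_{iu}\Phi_{jw}\Xi_{uc}\Xi_{wc}\Big).$$
On edges $K'_{ij}\ge0$, and on non-edges $\mathbb E|K'_{ij}|=O(\beta)=o(\theta)$. So it suffices to show that $K''$ separates.

By (7), the first inner sum has variance $O(q\beta^2)$. The second has mean zero and variance at most $2q^2\|\Phi\|^4$. The columns are independent, so
$$\Delta\operatorname{Var}K''_{ij}=O\Big(\frac{\Delta\beta^2}{kq}+\frac\Delta k\Big)=O\Big(\frac{\Delta^2\log n+n\log^2n}{gd}+\frac\Delta d\Big)=o(1).$$
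Hence we may replace $K''$ by its mean,
$$\mathbb EK''_{ij}=(N^2+2N^3+N^4)_{ij}-\Phi_{ij}(\Phi_{ii}+\Phi_{jj}).$$
By Lemma 2, on edges this equals $4\Delta^{-1/2}-2\Delta^{-1/2}=\theta$, up to an average absolute error $o_P(\theta)$. On non-edges its average absolute value is $O(n^{-1/2}+\beta)=o(\theta)$ by (2). ∎

The condition on $d$ is necessary up to logarithms, by the counting argument of Alon et al. (1985).

**Proposition 10 (The dimension is nearly optimal).** *If $d\ll\Delta$, the set of all embeddings in $\mathbb R^{n\times d}$ is blind.*

*Proof.* Apply Lemma 3 with $\mathcal Q=\mathcal P$, $\Omega=E$ and $k=nd$. ∎

**Corollary 11 (Separation with the same features).** *Let $\Delta\ll d\ll\Delta^2$ and $n\ll gd\ll n\Delta$, and fix $L$. Then w.h.p.:*

1. *every $Z\in\mathcal Z^L_{\mathrm{lin},X}$ has AUC $1/2+o(1)$ and $l(Z)\ge\log2-o(1)$, where $\log 2$ is the loss of $Z=0$;*
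2. *some $Z\in\mathcal Z_{\mathrm{relu},X}$ has AUC $1-o(1)$ and $l(Z)\le\frac12\log2+o(1)$.*

The short proof is in Appendix A. For $\Delta=n^a$ with $0<a<1$, the conditions hold with $d\approx n^{a+s}$, $h=d+1$ and $g\approx n^{\max(a,1-a)+2s}$, for any sufficiently small $s>0$. The table lists the limit of the best achievable AUC.

| Regime | Linear ($L=1$) | Relu |
|---|---|---|
| $d\ll\Delta$ | $1/2$ | $1/2$ |
| $\Delta\ll d\ll\Delta^2$ and $gd\ll n$ | $1/2$ | open |
| $\Delta\ll d\ll\Delta^2$ and $n\ll gd\ll n\Delta$ | $1/2$ | $1$ |
| $gd\gg n\Delta$ | $1$ | $1$ |

For $\Delta\ge\sqrt n$ the open regime is empty, because $g>d$. There the thresholds of both encoders are determined up to logarithms. At $\Delta=\sqrt n$, for instance, the relu encoder needs $n^{1/2+o(1)}$ features and the linear encoder needs $n^{3/4+o(1)}$.

**The rank condition.** In Corollary 11, $\tilde AX$ has rank $g>d$, by the proof of Lemma 8. So this rank condition does not extend the inclusion of Klepper and von Luxburg to linear encoders with features, even approximately. Their featureless inclusion is unaffected. Their minimal-loss theorem does not apply here: it assumes that the loss is invariant under orthogonal maps acting on $Z$ from the left, whereas the dot-product loss is invariant under maps acting from the right.

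**Skip connections.** Theorem 6 concerns plain stacks of convolutions. Replacing $\hat A$ by $\hat A+\hat A^2$ in Case 1 of the proof of Proposition 7 gives scores with mean $\Phi^2$ and variance $O(1/d)$. These separate whenever $d\gg\Delta$. The advantage of the nonlinearity in our construction is thus that it supplies a skip connection which the architecture lacks.

## 5 Conclusion

With the same features and essentially the same number of weights, a relu encoder can rank the edges of a random graph almost perfectly while all linear encoders of any fixed depth stay at chance. For the linear model we have located the threshold up to logarithmic factors: below dimension $\Delta^2$, it needs as many weights as the graph has edges.

These results concern representational power on the training graph. We do not claim that gradient descent finds the relu solution, whose weights can be large. It also remains open whether the relu encoder needs about one weight per node when $\Delta<\sqrt n$ and $d\ll\Delta^2$.

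## Appendix A Proofs

*Proof of Lemma 2.* (a) The degree estimate follows from the Bernstein inequality, and $\|S\|=O(1)$ is (T1). With $J$ the all-ones matrix, $A=\sqrt\Delta S+pJ+(1-p)I$. Put
$$T=\sqrt\Delta\,D^{-1/2}(A-pJ)D^{-1/2}=\Delta D^{-1/2}SD^{-1/2}+(1-p)\sqrt\Delta\,D^{-1}.$$
Then $\|T-S\|=O(\varepsilon)$, and $\hat A-T$ is positive semidefinite of rank one. By interlacing, all eigenvalues of $\hat A$ but one are $O(1)$. The exception must be $\sqrt\Delta$, with eigenvector $v$. Hence $\|N\|=O(1)$.

(b) We have $v_iv_j=(1+O(\varepsilon))/n$. This gives the estimate for $N_{ij}$, since $\varepsilon/\sqrt\Delta+\sqrt\Delta/n=O(\beta)$. From $N^2=\Delta(\tilde A^2-vv^\top)$ we get
$$(N^2)_{ij}=(1+O(\varepsilon))\frac{(A^2)_{ij}}{\Delta}-(1+O(\varepsilon))\frac\Delta n. \tag{8}$$
On the diagonal, $(A^2)_{ii}$ is the degree. For $i\ne j$, the Bernstein inequality gives $(A^2)_{ij}=\Delta^2/n+O(\beta\Delta)$ uniformly, w.h.p. The claims follow from $\varepsilon\Delta/n\le\beta$, $\beta^2\ge1/n$ and $\beta\Delta\ge1$.

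(c) Expand $\mathbb E[(S^{2k})_{ij}^2\mid a_{ij}=1]$ over pairs of walks of length $2k$ from $i$ to $j$. The walks have no loops, since $S$ has zero diagonal. Suppose they use $e$ distinct node pairs other than $\{i,j\}$. The term vanishes unless each of these is used at least twice. In that case $e\le2k$, and the term has absolute value at most $p^e\Delta^{-2k}$.

Together with $\{i,j\}$, these pairs form a connected graph with a closed walk of odd length $2k+1$. This graph is not a tree, so it has at most $e+1$ nodes, including $i$ and $j$. There are thus $O(n^{e-1})$ such terms, and their total is $O(n^{-1}\Delta^{e-2k})=O(1/n)$. Markov's inequality gives the first claim.

For the cube, write
$$(S^3)_{ij}=S_{ij}\big((S^2)_{ii}+(S^2)_{jj}-S_{ij}^2\big)+\sum_{u,w\notin\{i,j\}}S_{iu}S_{uw}S_{wj}.$$
The degree estimate gives $(S^2)_{ii}=1+o(1)$, so on edges the first term is $(2+o(1))\Delta^{-1/2}$. The sum is independent of $a_{ij}$. Its terms are centered and uncorrelated, so its second moment is at most $n^2(p/\Delta)^3=1/n$.

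Finally, $N-T$ has rank at most two and norm $O(1)$. Hence $\|N^m-S^m\|_F=O(\varepsilon\sqrt n)$ for fixed $m$. By (2), $\operatorname{av}_E|N^m-S^m|=O(\varepsilon/\sqrt\Delta)=O(\beta)$, which gives the remaining claims. ∎

*Proof of Lemma 3.* By (T3), with $b$ as one more parameter, there are $\exp(O(k\log n))$ sets $\mathcal B\subseteq\mathcal Q$ of the form $\{K>b\}$. They include $\mathcal Q$ itself. Put $m=\pi|\mathcal Q|$ and fix $\delta\in(0,1)$. For each $\mathcal B$, the probability that $|\mathcal B\cap\Omega|$ deviates from $\pi|\mathcal B|$ by more than $\delta m$ is at most $2e^{-\delta^2m/3}$. A union bound completes the proof. ∎

*Proof of Lemma 4.* Write $K=UV^\top$ with $\|U\|_F^2=\|V\|_F^2=\|K\|_*$, taking $V=U$ in the last case of the lemma. Let $\Psi$ have $r$ columns of independent centered Gaussian entries with variance $1/r$, and put $R=U\Psi\Psi^\top V^\top$. By (1), the rows $U_i,V_j$ satisfy
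$$\mathbb E|K_{ij}-R_{ij}|\le\sqrt{2/r}\,\|U_i\|\|V_j\|\le\big(\|U_i\|^2+\|V_j\|^2\big)/\sqrt{2r}.$$
On a balanced set the right side has average $O(\kappa/\sqrt r)$. Choose $\Psi$ so that the sum of the two average errors is at most its expectation. ∎

*Proof of Lemma 5.* Let $y_i$ be the rows of $\hat A^LX$. We claim that for some $c=c(\delta,L)>0$, w.h.p.
$$\sum_{i\in I}(\langle y_i,w\rangle-b)^2\ge c^2n\|w\|^2\qquad\text{for all }w,\ b\text{ and }|I|\ge\delta n. \tag{9}$$
By (T2) and Lemma 2(a), the eigenvalue distribution of $\hat A$ tends to the semicircle law. So for some $c_1>0$, w.h.p. the eigenvectors with eigenvalues of modulus at least $c_1$ span a space of codimension at most $\delta n/2$. Let $\mathcal V_I$ consist of the vectors in this space that are supported on $I$ and sum to zero. Then $\dim\mathcal V_I\ge\delta n/3$. Let $\Pi_I$ be the orthogonal projection onto $\hat A^L\mathcal V_I$, which has the same dimension.

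Each unit vector in this image is $\hat A^Lx$ for some $x\in\mathcal V_I$ with $\|x\|\le c_1^{-L}$. Also $\langle\hat A^Lx,Xw\rangle=\sum_{i\in I}x_i(\langle y_i,w\rangle-b)$. By Cauchy–Schwarz, the left side of (9) is at least $c_1^{2L}\|\Pi_IXw\|^2$.

For a fixed unit vector $w$, the vector $Xw$ is standard Gaussian and independent of $A$. The bound $\Pr(\chi_k^2\le s^2k)\le(\sqrt e\,s)^k$ gives, for small $t>0$,
$$\Pr\big(\|\Pi_IXw\|\le4t\sqrt n\big)\le(12t/\sqrt\delta)^{\delta n/3}.$$
Take a union bound over at most $2^n$ sets $I$ and a $t$-net of the unit sphere of size at most $(3/t)^g$. Since $g=o(n)$, it tends to zero for a small constant $t$. As $\|X\|\le3\sqrt n$ w.h.p., we obtain $\|\Pi_IXw\|\ge t\sqrt n$ for all $I$ and all unit $w$. This proves (9).

Sum (9) over the rows $w$ of $M$, with $b=0$. This shows that fewer than $\delta n$ indices $j$ have $\|My_j\|<c$. For every other $j$, (9) with $w=My_j$ shows that fewer than $\delta n$ indices $i$ have $|F(M)_{ij}-b|<c^2$. Hence $\mathcal P(|F(M)-b|\le c^2/2)\le3\delta$ for large $n$. Now replace $\delta$ by $\delta/3$. ∎

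*Proof of Proposition 7.* Condition on $A$. Let the columns of $U\in\mathbb R^{g\times(g-1)}$ be an orthonormal basis of $(X^\top v)^\perp$, chosen as a function of $X^\top v$. This vector is independent of $(I-vv^\top)X$. So for a fresh standard Gaussian vector $\xi$, the matrix $G=(I-vv^\top)XU+v\xi^\top$ is standard Gaussian, and $\hat AXU=NG$. Thus $NGW\in\mathcal Z^1_{\mathrm{lin},X}$ for every $W\in\mathbb R^{(g-1)\times d}$.

*Case 1: $d\ge\Delta^2\sqrt{\log n}$.* Take the first $d$ columns of $NG/\sqrt d$. By (1), the scores have mean $N^2$ and variance $O(1/d)=o(\Delta^{-2})$. In this case $\Delta^2=o(n)$. On edges the self-loops give $(A^2)_{ij}\ge2$, so (8) yields $(N^2)_{ij}\ge(2-o(1))/\Delta$. By (2), $\operatorname{av}_{\bar E}|N^2|=o(1/\Delta)$. The embedding separates at level $2/\Delta$.

*Case 2: $d<\Delta^2\sqrt{\log n}$.* Now $gd\gg n\Delta$. It follows that $g>d\gg\Delta$ and $g\ge n(\log n)^{5/2}/\Delta$. Put $k=\lfloor(g-1)/2\rfloor$ and $\theta=4\sqrt{k/(n\Delta)}$. These inequalities give $\beta=o(\theta)$ and $d^{-1/2}=o(\theta)$.

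Let $G'=(G_1\ G_2)$ consist of two disjoint blocks of $k$ columns of $G$, and put $C=G_1^\top NG_2/\sqrt{nk}$. Apply (T4) to $G_2$, and then to $G_1^\top$ restricted to the column space of $NG_2$. This gives $\|C\|\le c$ w.h.p., for a constant $c$. Hence
$$M=\begin{pmatrix}cI&C\\C^\top&cI\end{pmatrix}$$
is w.h.p. positive semidefinite. With $\Gamma_s=G_sG_s^\top/k$, define
$$F=\frac{NG'MG'^\top N}{k}=cN(\Gamma_1+\Gamma_2)N+\sqrt{\frac kn}\,\big(N\Gamma_1N\Gamma_2N+N\Gamma_2N\Gamma_1N\big).$$
Its mean is $2cN^2+2\sqrt{k/n}\,N^3$, which separates at level $\theta$ by Lemma 2 and (2).

For unit vectors $x,y$, (1) gives $\operatorname{Var}(x^\top\Gamma_sy)\le2/k$ and $\mathbb E\|\Gamma_sy\|^2\le1+2n/k$. Conditioning on $\Gamma_2$ then gives $\operatorname{Var}(x^\top\Gamma_1N\Gamma_2y)=O(n/k^2)$. So every entry of $F$ has variance $O(1/k)=o(\theta^2)$, and $F$ separates.

It remains to reduce the dimension. W.h.p., $\|F\|_*=\operatorname{Tr}F\le\|NG'\|^2\operatorname{Tr}M/k=O(n)$. Lemma 4 with $r=d$ gives an embedding $NG'M^{1/2}\Psi/\sqrt k\in\mathcal Z^1_{\mathrm{lin},X}$. On both $E$ and $\bar E$, its scores differ from $F$ by $O(d^{-1/2})=o(\theta)$ on average. ∎

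*Proof of Lemma 8.* We first show that w.h.p. any $g$ rows of $A$ are linearly independent. Let $I$ be a minimal dependent set of $k\le g$ rows. There is a set $I'$ of $k-1$ columns for which the submatrix $A[I,I']$ has rank $k-1$. This submatrix determines the dependency $x\in\mathbb R^I$ up to scale, and $x$ has no zero entry.

Fix $I$ and $I'$, and expose $A[I,I']$. At least $n/2$ columns lie outside $I\cup I'$. Their restrictions to $I$ are independent Bernoulli vectors, and each must be orthogonal to $x$. In one such column, condition on all but $k'=\min(k,\lfloor1/(2p)\rfloor)$ entries. Either the outcome with no ones, or every outcome with exactly one one, gives a nonzero product with $x$. Both events have probability at least $k'p/2$. Since $k'\Delta\ge\min(k\Delta,n/4)\ge k(\log^3n)/4$, the probability that any such $I$ exists is at most
$$\sum_{k\le g}n^{2k}e^{-k'\Delta/4}=o(1).$$

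The same independence holds for the rows of $\tilde A$. Every $g\times g$ minor of $Y=\tilde AX$ is then a nonzero polynomial in $X$. So for almost every $X$, any $g$ rows of $Y$ are independent.

Now let $u\in\mathbb R^n$ have support $I$ with $|I|<g$. No other row of $Y$ lies in the span of the rows in $I$. Hence there is a $w$ with $(Yw)_i=0$ exactly for $i\in I$. Choose $w_\pm$ with $(Yw_\pm)_i=\max(\pm u_i,0)$ on $I$. For large $t$,
$$u=\mathrm{relu}(Y(tw+w_+))+\mathrm{relu}(Y(tw-w_+))-\mathrm{relu}(Y(tw+w_-))-\mathrm{relu}(Y(tw-w_-)).$$
On $I$ this is immediate. Outside $I$, the four arguments have the same sign, and the terms cancel. ∎

*Proof of Corollary 11.* Write $\ell(s)=\log(1+e^{-s})$. By Theorem 6, the score distribution functions of a linear encoder on $E$ and on $\bar E$ differ uniformly by $o_P(1)$. This gives AUC $1/2+o_P(1)$. It also shows that the bounded monotone function $\min(\ell,2\log2)$ has the same average on both sets, up to $o_P(1)$. The loss bound follows from $\min(\ell(s),2\log2)+\ell(-s)\ge2\log2$.

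For the embedding of Theorem 9, Markov's inequality shows that almost all edges score above $\theta/2$ and almost all non-edges score below it. So its AUC tends to one. Rescale the output weights so that the scores become $\lambda F/\theta$. Since $\ell$ is decreasing and $1$-Lipschitz, the loss is at most $\frac12\ell(\lambda)+\frac12\log2+\lambda\cdot o_P(1)$. Let $\lambda\to\infty$ sufficiently slowly. ∎
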